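\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm,cite}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Hr}{\mathscr{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\lv}{\boldsymbol{\lambda}}
\newcommand{\csum}{C_{\mathrm{sum}}}
\newcommand{\rsum}{R_{\mathrm{sum}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Complementarity between Index Coding
and Locally Recoverable Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arbabjolfaei and Kim showed that zero-error index coding and locally
recoverable distributed storage on the same finite loopless directed
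graph are complementary in every nonnegative real direction $\lv$: the
directed capacity and the directed optimal rate satisfy
$1/C(\lv)+1/R(\lv)=\sum_i\lambda_i$, where $1/\infty=0$. A short,
self-contained proof of this theorem is given. The two rate regions are
compared as a whole, through the involution that divides a rate tuple of
sum greater than one by its sum minus one. The other ingredients are
repetition, zero padding, and the conversion between the two kinds of
codes due to Alon et al.\ and Mazumdar, which takes only the pigeonhole
principle and a union bound. The proof uses no confusion graph,
fractional coloring, or multiletter characterization, and it treats
rational and irrational directions alike.
\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the theorem of Arbabjolfaei and
Kim \cite[Th.~1]{AK} that links the rate regions of two coding problems
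on a directed graph. We first recall these problems and a related game;
see also \cite[Ch.~11]{AKbook}.

\emph{Index coding.}
In this problem, due to Birk and Kol \cite{BK}, each node wants one
message and already holds those of its in-neighbors. A single broadcast,
as short as possible, must serve all the nodes. Alon, Hassidim,
Lubetzky, Stav, and Weinstein \cite{Alon} bounded its length in terms of
the independence number of an auxiliary graph, the confusion graph. The
capacity region was later expressed through fractional chromatic numbers
of such graphs \cite{AKfrac}.

\emph{Locally recoverable distributed storage.}
Here the nodes jointly store a file, as large as possible, so that the
content of each node is determined by the contents of its in-neighbors.
For nodes of equal size, Mazumdar \cite{Maz} derived a duality with
index coding from \cite{Alon} and also proved it directly, by covering
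the message space with translates of a storage code. Shanmugam and
Dimakis \cite{SD} independently found the duality for vector linear
codes.

\emph{Guessing games on graphs.}
A storage code can be viewed as a set of winning configurations in the
guessing game of Riis \cite{Riis}. In that language, the duality for
equal sizes had been proved by Gadouleau and Riis \cite[Prop.~2]{GR}.

The theorem in \cite{AK} extends the duality to sizes in arbitrary
nonnegative real proportions $\lv$. It concerns the points at which the
ray through $\lv$ leaves one closed region and enters another. The
difficulty is that the codes approaching these points need not have
lengths proportional to $\lv$. The proof in \cite{AK} characterizes both
regions by confusion graphs and moves the lengths back onto the ray,
using monotonicity and multiplicativity of the fractional chromatic
number. This is done for rational $\lv$, and the continuity of the
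optimal rates is invoked for the remaining directions.

In this paper, we compare the regions first and restrict to a ray last.
Mazumdar's conversion changes a rate tuple $\Rv$ with $\sum_iR_i>1$, in
the limit of long codes, into $\Rv/(\sum_iR_i-1)$. This map is its own
inverse, so one argument gives both inclusions. It is also continuous,
so the inclusions pass to closures at once. On each ray it acts as the
reflection that the theorem describes. The theorem and the code
conversion are known; our contribution is this short passage from the
conversion to the theorem.

Section~\ref{sec:prelim} introduces the map, and Section~\ref{sec:def}
defines the two problems. Section~\ref{sec:codes} proves two lemmas on
codes, from which Section~\ref{sec:rel} derives the theorem.
Section~\ref{sec:end} compares the argument with the original one.

\section{Mathematical Preliminaries}
\label{sec:prelim}

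Let $[n]=\{1,\dots,n\}$, and take logarithms to base $2$. Inequalities
and floors of tuples are componentwise, and $\|\Rv\|=\sum_iR_i$ for a
nonnegative tuple $\Rv$. We set $\inf\emptyset=\infty$ and $1/\infty=0$.
For $\tv\in\mathbb{Z}_{\ge0}^n$, the set
\[
\Xc_\tv=\prod_{i=1}^n\{0,1\}^{t_i}
\]
is a group of order $2^{\|\tv\|}$ under bitwise addition modulo $2$.
For $x\in\Xc_\tv$ and $A\subseteq[n]$, write $x(A)=(x_i:i\in A)$.

On $\Hr=\{\Rv\in\mathbb{R}_{\ge0}^n:\|\Rv\|>1\}$, define the continuous
map
\begin{equation}
\label{eq:star}
\Rv^*=\frac{\Rv}{\|\Rv\|-1}.
\end{equation}
Since $\|\Rv^*\|-1=1/(\|\Rv\|-1)$, we have $\Rv^*\in\Hr$ and
$(\Rv^*)^*=\Rv$.

\section{Problem Definitions}
\label{sec:def}

We use the setting of \cite{AK}. Fix a loopless directed graph $G$ on
$[n]$, and let $A_j\subseteq[n]\setminus\{j\}$ be the set of
in-neighbors of $j$. In both problems, a code has parameters $(\tv,r)$,
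where $\tv\in\mathbb{Z}_{\ge0}^n$ and $r$ is a positive integer. Codes
may be nonlinear. Rate tuples $\Rv$ and directions $\lv$ range over
$\mathbb{R}_{\ge0}^n$.

\subsection{Index Coding}

A $(\tv,r)$ \emph{index code} consists of an encoder
$\phi:\Xc_\tv\to\{0,1\}^r$ and decoders $\psi_1,\dots,\psi_n$ with
\[
\psi_j(\phi(x),x(A_j))=x_j,\qquad x\in\Xc_\tv,\ j\in[n].
\]
Such a code \emph{achieves} every $\Rv\le\tv/r$. The achievable tuples
and their limits form the \emph{capacity region} $\Cr$, and the
\emph{$\lv$-directed capacity} is
\[
C(\lv)=\sup\{c\ge0:c\lv\in\Cr\}.
\]

\begin{remark}
\label{rem:index}
If $\|\Rv\|\le1$, then $\Rv\in\Cr$. Indeed, sending the messages uncoded
gives a $(\lfloor r\Rv\rfloor,r)$ index code for every $r$, and
$\lfloor r\Rv\rfloor/r\to\Rv$.
\end{remark}

\subsection{Locally Recoverable Distributed Storage}

A $(\tv,r)$ \emph{storage code} consists of a set $\Sc\subseteq\Xc_\tv$
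of $2^r$ codewords and recovery functions $f_1,\dots,f_n$ with
\[
f_j(x(A_j))=x_j,\qquad x\in\Sc,\ j\in[n].
\]
Such a code \emph{achieves} every $\Rv\ge\tv/r$. The achievable tuples
and their limits form the \emph{optimal rate region} $\Rr$, and the
\emph{$\lv$-directed optimal rate} is
\[
R(\lv)=\inf\{c\ge0:c\lv\in\Rr\}.
\]
As both regions are closed, $C(\lv)$ and $R(\lv)$ are attained whenever
they are finite. They then equal the maximum and the minimum used in
\cite{AK}.

\begin{remark}
\label{rem:storage}
If $\Rv\in\Rr$, then $\|\Rv\|>1$. Indeed, a codeword is determined by
its components other than the $j$th, so $r\le\sum_{i\ne j}t_i$. Hence
every $\Rv\in\Rr$ satisfies $\sum_{i\ne j}R_i\ge1$ for all $j$. In
particular some $R_j$ is positive, and $\|\Rv\|\ge1+R_j>1$.
\end{remark}

\section{Code Constructions via Padding and Translation}
\label{sec:codes}

Each of the next two lemmas applies to both problems. The first uses
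the standard devices of repetition and padding to match the lengths of
a code to a given rate tuple.

\begin{lemma}
\label{lem:pad}
If $\Rv$ is achievable for one of the problems, then that problem has a
$(\lfloor r\Rv\rfloor,r)$ code for infinitely many~$r$.
\end{lemma}

\begin{IEEEproof}
Take a $(\tv,r_0)$ code that achieves $\Rv$. For any $k\ge1$, using $k$
copies side by side gives a $(k\tv,r)$ code with $r=kr_0$. For index
coding, $\lfloor r\Rv\rfloor\le k\tv$, so we pad messages of lengths
$\lfloor r\Rv\rfloor$ with zeros and apply this code. For storage, the
integer tuple $k\tv$ is at most $r\Rv$ and hence at most
$\lfloor r\Rv\rfloor$, so we pad the components of each codeword with
zeros.
\end{IEEEproof}

The second lemma and its proof are those of Mazumdar
\cite[Lemmas~2 and~3]{Maz}, who built on \cite[Th.~1.1]{Alon}. Unequal
lengths require no change. Covering a group by random translates is a
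classical technique; see \cite{BJR} for background.

\begin{lemma}
\label{lem:convert}
If one of the problems has a $(\tv,r)$ code with $T=\|\tv\|>r$, then the
other has a $(\tv,s)$ code with
\begin{equation}
\label{eq:convert}
T-r\le s\le T-r+\lceil\log T\rceil.
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{From index coding to storage.}
Let $s=T-r$. By the pigeonhole principle, $\phi$ takes a constant value
$m$ on some set of $2^s$ tuples. This set is a storage code with
recovery functions $\psi_j(m,\cdot)$.

\emph{From storage to index coding.}
Let $s=T-r+\lceil\log T\rceil$, and draw a list of $2^s$ independent
uniform elements $z$ of $\Xc_\tv$. For fixed $x\in\Xc_\tv$, each of them
satisfies $x+z\in\Sc$ with probability $2^{r-T}$. The probability that
some $x$ has no such $z$ in the list is therefore at most
\[
2^T\bigl(1-2^{r-T}\bigr)^{2^s}\le2^Te^{-T}<1.
\]
Fix a list in which every $x$ has such a $z$, and let the encoder send
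the $s$-bit position of the first one. Receiver $j$ then knows $z$ and
computes
\[
f_j\bigl(x(A_j)+z(A_j)\bigr)+z_j=x_j.
\]
This is a $(\tv,s)$ index code.
\end{IEEEproof}

\section{Relationships}
\label{sec:rel}

\subsection{Capacity Region Versus Optimal Rate Region}

Within $\Hr$, the map \eqref{eq:star} exchanges the two regions.

\begin{proposition}
\label{prop:swap}
For every $\Rv\in\Hr$,
\[
\Rv\in\Cr\iff\Rv^*\in\Rr.
\]
\end{proposition}

\begin{IEEEproof}
Since $(\Rv^*)^*=\Rv$, it is enough to show that if $\Rv\in\Hr$ lies in
either region, then $\Rv^*$ lies in the other.

Suppose first that $\Rv$ is achievable. Let $r\to\infty$ through the
values given by Lemma~\ref{lem:pad}, and put $\tv=\lfloor r\Rv\rfloor$
and $T=\|\tv\|$. Then $\tv/r\to\Rv$ and $T/r\to\|\Rv\|>1$. For large
$r$, Lemma~\ref{lem:convert} thus gives a $(\tv,s)$ code for the other
problem, and $s/r\to\|\Rv\|-1$ by \eqref{eq:convert}. These codes
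achieve
\[
\frac{\tv}{s}=\frac{\tv/r}{s/r}\longrightarrow
\frac{\Rv}{\|\Rv\|-1}=\Rv^*,
\]
so $\Rv^*$ lies in the other region.

In general, $\Rv$ is a limit of achievable tuples $\Rv_k$, and
$\|\Rv_k\|>1$ for large $k$. The other region contains these $\Rv_k^*$
and is closed, so it contains their limit $\Rv^*$.
\end{IEEEproof}

\subsection{Directed Capacity Versus Directed Optimal Rate}

Reading Proposition~\ref{prop:swap} along a ray gives the main theorem.

\begin{theorem}[Arbabjolfaei and Kim {\cite[Th.~1]{AK}}]
\label{thm:main}
Let $G$ be a loopless directed graph on $[n]$ and let
$\lv\in\mathbb{R}_{\ge0}^n$. Then, with $1/\infty=0$,
\begin{equation}
\label{eq:main}
\frac{1}{C(\lv)}=\sum_{i=1}^n\lambda_i-\frac{1}{R(\lv)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $L=\|\lv\|$. By Remarks~\ref{rem:index} and~\ref{rem:storage}, the
zero tuple lies in $\Cr$ and not in $\Rr$. If $L=0$, then
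$C(\lv)=R(\lv)=\infty$ and both sides vanish. If $L>0$, let
\begin{align*}
I&=\{a\in(0,L]:\lv/a\in\Cr\},\\
J&=\{b\in(0,L):\lv/b\in\Rr\}\cup\{0\}.
\end{align*}
Remark~\ref{rem:index} gives $L\in I$, so $1/C(\lv)=\inf I$.
Remark~\ref{rem:storage} gives $\lv/b\notin\Rr$ for $b\ge L$, so
$1/R(\lv)=\sup J$. For $0<a<L$, we have $\lv/a\in\Hr$ and
\[
\Bigl(\frac{\lv}{a}\Bigr)^{*}=\frac{\lv}{L-a}.
\]
By Proposition~\ref{prop:swap}, $a\in I$ if and only if $L-a\in J$. This
also holds for $a=L$. Hence $I=\{L-b:b\in J\}$, and $\inf I=L-\sup J$.
\end{IEEEproof}

\begin{remark}
The value $R(\lv)=\infty$ can occur for nonzero $\lv$. If $n=2$ and the
nodes are in-neighbors of each other, then $\Cr=[0,1]^2$ and
$\Rr=[1,\infty)^2$, so $R(\lv)=\infty$ on the axes. In this example
\eqref{eq:main} reads
$\max_i\lambda_i=\lambda_1+\lambda_2-\min_i\lambda_i$.
\end{remark}

The choice $\lv=(1,\dots,1)$ returns the symmetric duality of
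\cite{GR,Maz}. The sum-rate identity of \cite{AK} follows as well.

\begin{corollary}[{\cite[Th.~2]{AK}}]
For a loopless directed graph on $[n]$, let
$\csum=\sup_{\Rv\in\Cr}\|\Rv\|$ and $\rsum=\inf_{\Rv\in\Rr}\|\Rv\|$.
Then, with $1/\infty=0$,
\[
\frac{1}{\csum}=1-\frac{1}{\rsum}.
\]
\end{corollary}

\begin{IEEEproof}
We have $\csum=\sup C(\lv)$ and $\rsum=\inf R(\lv)$, both over
$\|\lv\|=1$. Take the infimum of \eqref{eq:main} over these $\lv$.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:end}

The original proof imports the characterization of $\Cr$ from
\cite{AKfrac}, which rests on the asymptotic chromatic number of
disjunctive graph powers. It also imports the formulas for the
fractional chromatic number of a vertex transitive graph and of a
disjunctive product. None of these is needed here, and the earlier work
is cited only for attribution.

Substituting Mazumdar's conversion for the graph theory would not by
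itself finish the proof, because it compares codes with one fixed length
tuple. One would still have to express $C(\lv)$ and $R(\lv)$ through
codes along the ray \cite[Prop.~5 and Lemmas~3 and~4]{AK} and to handle
irrational directions. Proposition~\ref{prop:swap} removes both tasks.
No approximating tuple is moved onto the ray, zero components of $\lv$
need no separate treatment, and the continuity of the explicit map
\eqref{eq:star} takes the place of the continuity of $C$ and $R$.

\begin{thebibliography}{10}

\bibitem{AK}
F.~Arbabjolfaei and Y.-H. Kim, ``Three stories on a two-sided coin:
Index coding, locally recoverable distributed storage, and guessing
games on graphs,'' in \emph{Proc. Allerton Conf. Commun. Control
Comput.}, 2015, pp. 843--850. arXiv:1511.01050.

\bibitem{AKbook}
F.~Arbabjolfaei and Y.-H. Kim, ``Fundamentals of index coding,''
\emph{Found. Trends Commun. Inf. Theory}, vol.~14, no. 3--4,
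pp. 163--346, 2018.

\bibitem{BK}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over
broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998,
pp. 1257--1264.

\bibitem{Alon}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein,
``Broadcasting with side information,'' in \emph{Proc. IEEE Symp. Found.
Comput. Sci.}, 2008, pp. 823--832. arXiv:0806.3246.

\bibitem{AKfrac}
F.~Arbabjolfaei and Y.-H. Kim, ``Structural properties of index coding
capacity using fractional graph theory,'' in \emph{Proc. IEEE Int. Symp.
Inf. Theory}, 2015. arXiv:1504.06761.

\bibitem{Maz}
A.~Mazumdar, ``On a duality between recoverable distributed storage and
index coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014,
pp. 1977--1981. Lemma numbers refer to arXiv:1401.2672.

\bibitem{SD}
K.~Shanmugam and A.~G. Dimakis, ``Bounding multiple unicasts through
index coding and locally repairable codes,'' in \emph{Proc. IEEE Int.
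Symp. Inf. Theory}, 2014. arXiv:1402.3895.

\bibitem{Riis}
S.~Riis, ``Information flows, graphs and their guessing numbers,''
\emph{Electron. J. Combin.}, vol.~14, R44, 2007.

\bibitem{GR}
M.~Gadouleau and S.~Riis, ``Graph-theoretical constructions for graph
entropy and network coding based communications,'' \emph{IEEE Trans.
Inf. Theory}, vol.~57, no.~10, 2011. arXiv:1010.2619.

\bibitem{BJR}
B.~Bollob\'as, S.~Janson, and O.~Riordan, ``On covering by translates of
a set,'' \emph{Random Structures Algorithms}, vol.~38, no. 1--2,
pp. 33--67, 2011.

\end{thebibliography}

\end{document}
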